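# Adversarial Damage Beyond First Order: Depth log² d Is Necessary and Sufficient to Remove the Input Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

At initialization, the $\ell_1$-norm of a ReLU network's input gradient grows like the square root of the input dimension $d$, largely regardless of the architecture. We determine how much of this dependence survives for attacks of finite size. Among He-initialized fully connected nets of depth $L$, with arbitrary widths, the smallest achievable relative damage $\Delta$ of an $\epsilon$-sized attack satisfies
$$\log(1+\Delta)\asymp \epsilon+\min\{\log d,\ (\log d)^2/L\}.$$
The same law holds over a larger class of strided convolutional nets. The damage can therefore be made dimension-free at depth of order $\log^2 d$, and not earlier. The optimal nets alternate wide layers with bottlenecks. Although their weights are random and their gradients have size $\sqrt d$, they down-sample every image almost exactly.

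## 1 Introduction

Goodfellow et al. (2015) observed that a linear classifier adds up small pixel perturbations, so that its vulnerability grows with the number $d$ of pixels. Simon-Gabriel et al. (2019) carried this observation over to deep networks. They showed that, at He-initialization, an attack of size $\epsilon$ per pixel has a first-order effect of order $\epsilon\sqrt d$, independently of the network topology. They suggested that escaping this law may require new kinds of modules.

Their theorems concern gradients. We ask how far they extend to the actual damage: if a designer may use only the standard modules and the standard initialization, how small can the damage be made?

Our findings are the following.

- **An example.** There are He-initialized CNNs, with polylogarithmic depth and numbers of channels, that agree on *all* images with a random linear classifier applied to a thumbnail of fixed size. They resist attacks of constant size, although their gradients have $\ell_1$-norm of order $\sqrt d$. The first-order prediction can thus be off by the full factor $\sqrt d$.
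- **A lower bound.** No choice of widths does better than this construction. The damage is a power of $d$ at depth $O(\log d)$, and it diverges at depth $o(\log^2 d)$.
- **A sharp trade-off.** The two bounds on $\log(1+\Delta)$ match, up to absolute constants, at every depth.

**Related Literature.** Random fully connected nets of constant depth have adversarial examples at relative distance about $d^{-1/2}$ (Daniely & Schacham, 2020; Bubeck et al., 2021; Bartlett et al., 2021; Montanari & Wu, 2022). Daniely (2025) and Daniely & Mehalel (2026) treat convolutional nets. The former also covers any depth when the activation is odd, which excludes the ReLU. De Palma et al. (2021) prove robustness below relative distance about $d^{-1/2}$.

The closest earlier result is the converse of Bartlett et al. (2021): at depth polynomial in $d$, a random ReLU net can be nearly constant on the sphere. They leave open what happens between constant and polynomial depth. We lower the depth to order $\log^2 d$, obtain non-constant classifiers, and prove that this order is optimal.

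Several of our ingredients are known. The contraction of angles to $O(1/T)$ by $T$ wide layers comes from the arc-cosine kernel (Cho & Saul, 2009; Hayou et al., 2019). For finite-width versions, see Hand & Voroninski (2018) and Matzberger & Prochno (2026). McCane & Szymanski (2017) compute Euclidean norms along a binary tree, with hand-designed weights. Our gradient computation follows Hanin & Nica (2020). Our lower bound uses Gaussian conditioning, which Montanari & Wu (2022) introduced to this subject.

## 2 From Large Gradients to Actual Damage

We write $\Lambda=\log d$, and $\|\cdot\|$ for the Euclidean norm. The letters $c,C$ denote positive absolute constants, and $d$ is always sufficiently large.

**Strided nets.** A *strided net* $f:\mathbb R^d\to\mathbb R$ has hidden layers $1,\dots,L$ and a linear output layer $L+1$. Layer $l$ has stride $s_l\ge1$ and $n_l$ channels, with $n_0=n_{L+1}=1$. It cuts its input into consecutive groups of $s_l$ positions and multiplies each group by the same matrix. Hidden layers then apply a ReLU. The receptive field of layer $l$ has $r_l=s_1\cdots s_l$ pixels, and $r_{L+1}=d$.

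Matrix entries are independent centered Gaussians of variance $2/(\text{in-degree})$, and there are no biases. Fully connected nets are the case $s_1=d$. All these architectures are among those of Corollary 6 of Simon-Gabriel et al., and they satisfy the symmetry assumption of that paper exactly.

Let $K=\Lambda^{C_0}$, where $C_0\ge2$ is an absolute constant fixed in Appendix A.3. We call a strided net *admissible* if $s_1\ge K$ and every hidden layer with $r_l<\sqrt d$ has at least $K$ channels. **Every fully connected net is admissible**, whatever its widths.

**Relative damage.** Rescaling the weights rescales $f$, so we measure damage relative to the logit. As in Simon-Gabriel et al., an $\epsilon$-sized $\ell_p$-attack has radius $\epsilon d^{1/p}$. Images range over $\mathcal X=\{x\in[-1,1]^d:\|x\|\ge\sqrt d/2\}$.

**Definition 1.** The *relative damage* at $x$ is
$$\Delta_p(x)=\sup_{\|\delta\|_p\le\epsilon d^{1/p}}\frac{|f(x+\delta)-f(x)|}{|f(x)|},$$
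with $\Delta_p(x)=\infty$ if $f(x)=0$. The damage of an architecture is the supremum over $x\in\mathcal X$ of the $0.9$-quantile of $\Delta_p(x)$. We denote by $\Delta_p^*(d,L,\epsilon)$ its infimum over admissible architectures with at most $L$ hidden layers.

For $2\le p\le\infty$ we have $\Delta_\infty\le\Delta_p\le\Delta_2$. The attack $\delta=\epsilon x$ shows that $\Delta_\infty\ge\epsilon$ on $\mathcal X$. The first-order prediction is $\epsilon\sqrt d$.

## 3 Estimating the Smallest Damage at a Given Depth

### 3.1 Core Idea: One Halving at a Time

This subsection is informal, and the proofs do not rely on it.

A stack of $T$ wide layers squeezes all inputs into a cone of angle about $1/T$. It preserves small distances, however, so the cone remains $d$-dimensional and a linear read-out can still be moved by about $\sqrt d/T$.

Now insert a layer that halves the dimension. It opens the cone by a constant factor and distorts norms by only $O(1/T)$. Another $T$ wide layers close the cone again. After about $\log d$ rounds the dimension is gone. The depth is $L\approx T\log d$, and the total distortion is $(\log d)/T\approx(\log d)^2/L$.

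Conversely, an attacker can maintain a set of reachable features of angular radius about $\theta=c(\log d)/L$. Its Gaussian width starts near $\theta\sqrt d$. The ReLUs reduce this width by a factor $e^{O(\theta L)}$, which is a small power of $d$. The net must therefore remove most of the width with narrow layers. But each constant factor lost in this way lets the attacker multiply the norm of the features by $1+c\theta$. By homogeneity these gains multiply, to $e^{c\theta\log d}$.

### 3.2 Formal Statements for Deep Networks

**Theorem 2 (Optimal Damage).** *For all $L\ge1$, $1/\log d\le\epsilon\le1$ and $2\le p\le\infty$,*
$$\log\big(1+\Delta_p^*(d,L,\epsilon)\big)\asymp\epsilon+\min\Big\{\log d,\ \frac{\log^2d}{L}\Big\},$$
*with absolute implied constants. The same holds if the infimum is restricted to fully connected nets.*

The upper bound comes from the following architecture. A *$(k,T,m)$-block* maps $\mathbb R^k$ to $\mathbb R^m$ through $T$ layers with $\lceil k\Lambda^{22}\rceil$ channels and then one layer with $m$ channels. Only its first layer may have stride greater than one.

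Let $d=Pq2^J$ for integers $P\ge1$, $q\ge\Lambda^2$ and $J\ge0$. The *funnel* with parameter $T$ consists of:

1. a $(q,\lceil T\Lambda\rceil,q)$-block of stride $q$;
2. $J$ successive $(2q,T,q)$-blocks of stride $2$;
3. $(k,T,\lceil k/2\rceil)$-blocks of stride $1$, for as long as the current number $k$ of channels is at least $2\Lambda^2$;
4. the output layer, of stride $P$.

It has at most $2\Lambda$ blocks and, for $T\ge2$, at most $5T\Lambda$ hidden layers. Cut the image into $P$ consecutive regions of equal size, and let $\operatorname{rms}_i(x)$ be the root mean square of the pixels in region $i$.

**Theorem 3 (Funnels Down-Sample).** *There is an absolute constant $A$ with the following property. Fix $P$, and let $T$ be an integer with $A\le T\le\Lambda^2$. With probability $1-o(1)$, simultaneously for all $x\in\mathbb R^d$, the funnel satisfies*
$$f(x)=a\sqrt{\frac2P}\sum_{i=1}^P e^{\alpha_i(x)}\big(Z_i+\beta_i(x)\big)\operatorname{rms}_i(x),\qquad|\alpha_i(x)|,\,|\beta_i(x)|\le\frac{2A\Lambda}{T}.\tag{1}$$
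*Here $a$ and the $Z_i$ depend only on the weights, $a\to1$ in probability, and the $Z_i$ are independent standard Gaussians.*

*Nevertheless, for each $x$ without zero pixels and each fixed $R\ge1$, with probability at least $1-4/R-o(1)$,*
$$\sqrt d/(2R)\le\|\nabla f(x)\|_1\le R\sqrt d .$$

For instance, let $d$ and $P$ be powers of two, let $q\in[K,2K)$ be a power of two, and let $T/\Lambda\to\infty$ arbitrarily slowly. The funnel is then an admissible CNN with polylogarithmically many parameters. By (1), it is uniformly close on $[-1,1]^d$ to $\sqrt{2/P}\sum_iZ_i\operatorname{rms}_i(x)$, a He-initialized linear classifier on a $P$-pixel thumbnail.

The thumbnail of $x\in\mathcal X$ has norm at least $\sqrt P/2$, and an $\epsilon$-sized $\ell_2$-attack moves it by at most $\epsilon\sqrt P$. So the label of $x$ can be changed with probability at most $C\epsilon\sqrt P+o(1)$. The classifier is not constant: two images supported in different regions receive different labels with probability tending to $1/2$.

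**Theorem 4 (Unavoidable Damage).** *Consider any admissible net with at most $L$ hidden layers, where $L\ge1$, and let $1/\Lambda\le\epsilon\le1$. Let $x\in\mathcal X$ be periodic with period $s_1$. With probability at least $1/2-o(1)$, uniformly in all these choices,*
$$\log\big(1+\Delta_\infty(x)\big)\ge c\big(\epsilon+\min\{\Lambda,\Lambda^2/L\}\big).$$

For fully connected nets the periodicity condition is void, so the theorem applies to every image in $\mathcal X$. For every admissible net it applies to the constant image $(1,\dots,1)$. All proofs are in Appendix A.

**Remarks.**

- The lower bound uses the weakest attack considered ($\ell_\infty$), while the funnel resists the strongest ($\ell_2$).
- Theorem 4 concerns the size of the logit. It does not assert that the label changes.
- The results are asymptotic and hold at initialization. We did not optimize the powers of $\log d$ in the numbers of channels.

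## 4 Conclusion

The $\sqrt d$ law for gradients is insensitive to the architecture, but the damage done by finite attacks is not. Ordinary layers with ordinary random weights can remove its dimension dependence, and among admissible nets the depth required is of order $\log^2d$. We do not know whether overlapping kernels or very narrow early convolutions can lower this depth, nor whether training preserves the robustness of funnels.

## A Proofs

### A.1 Preliminaries

Multiply the features of layer $l$ by $\sqrt{r_l/n_l}$. A hidden layer with $n$ channels then acts on each group as
$$\Phi(y)=\sqrt{2/n}\,(Wy)_+,$$
where $W$ is a standard Gaussian matrix with $n$ rows. The output is $\sqrt{2/d}\,\langle w,y\rangle$, where $w$ is standard Gaussian and $y$ collects the last hidden features.

For $y\ne0$, the law of $\|\Phi(y)\|^2/\|y\|^2$ depends only on $n$, and it has mean $1$ and variance $5/n$. If $y,y'$ form an angle $\gamma$, the formula of Cho & Saul gives
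$$\mathbb E\|\Phi(y)-\Phi(y')\|^2=\|y-y'\|^2-\tfrac2\pi\|y\|\|y'\|(\sin\gamma-\gamma\cos\gamma).\tag{2}$$
Note that $\sin\gamma-\gamma\cos\gamma\ge c\gamma^3$ on $[0,\pi]$.

For a bounded set $V$, put $\operatorname{rad}V=\sup_{v\in V}\|v\|$ and $\operatorname{gw}V=\mathbb E\sup_{v\in V}\langle g,v\rangle$, with $g$ standard Gaussian. We use three standard facts (Gordon, 1985; Boucheron et al., 2013; Vershynin, 2018).

- **(G1) Concentration.** The variable $\sup_V\langle g,v\rangle$ is sub-Gaussian with variance proxy $(\operatorname{rad}V)^2$. Hence, if $V=V_1\cup\dots\cup V_M$, then $\operatorname{gw}V\le\max_j\operatorname{gw}V_j+\operatorname{rad}V\sqrt{2\log M}$.
- **(G2) Sudakov–Fernique.** If $\varphi$ is $b$-Lipschitz on $V$, then $\operatorname{gw}\varphi(V)\le b\operatorname{gw}V$.
- **(G3) Chevet–Gordon, with concentration.** If $W$ has $m$ rows, then $\sup_V\|Wv\|\le\operatorname{gw}V+2\sqrt m\operatorname{rad}V$ with probability at least $1-e^{-m/2}$.

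**Lemma 5.** *Let $b,\zeta>0$. If $D_j\in[0,4]$ and $D_{j+1}^2\le D_j^2-bD_j^3+\zeta$ for $j\ge0$, then $D_j\le C_b\big(\frac1{j+1}+\zeta^{1/3}\big)$.*

*Proof.* Let $u=(2\zeta/b)^{1/3}$. If $D_j>u$, then $D_{j+1}^2\le D_j^2(1-bD_j/2)$, so $1/D_{j+1}\ge1/D_j+b/4$. If $D_j\le u$, then $D_{j+1}\le\min\{4,u+\sqrt\zeta\}\le C_b\zeta^{1/3}$. Induction concludes. ∎

### A.2 Proof of Theorem 3

**Lemma 6.** *Let $\Lambda^2\le m\le k\le\min\{2m,d\}$ and $2\le T\le2\Lambda^3$. Let $Y$ be a set of unit vectors of $\mathbb R^k$ covered by $M$ balls of radius $1/T$, and let $y_0\in Y$. With probability at least $1-4e^{-m/2}$, a $(k,T,m)$-block $B$ satisfies*
$$\sup_{y\in Y}\|B(y)-B(y_0)\|\le\frac CT\Big(1+\sqrt{\frac{\log M}{m}}\Big).$$

*Proof.* Let $N=\lceil k\Lambda^{22}\rceil$. By (G3) applied to unit spheres, $B$ is $5^{T+1}\sqrt N$-Lipschitz, except with probability $2e^{-m/2}$. Up to an error $1/T$, we may thus replace $Y$ by a net $Y'\subset Y$ containing $y_0$, of mesh $(5^{T+1}T\sqrt N)^{-1}$. We can take $\log|Y'|\le Ck\Lambda^3$.

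In a wide layer, $\|\Phi(y)-\Phi(y')\|^2$ is an average of $N$ independent terms, each bounded by $2\langle w_i,y-y'\rangle^2$, where $w_i$ is a row of $W$. By Bernstein's inequality, it is within $T^{-3}\|y-y'\|^2$ of its mean, except with probability
$$2e^{-cNT^{-6}}\le2e^{-c'k\Lambda^4}.$$
Apply this in each wide layer, conditionally on the previous ones, to the images of all pairs in $Y'\cup\{0\}$. The total failure probability is below $e^{-m/2}$.

Let $\varphi_j$ be the composition of the first $j\le T$ layers. By (2), on this event $\varphi_j$ is $2$-Lipschitz on $Y'$. For $y\in Y'$, the norm $\|\varphi_j(y)\|$ lies in $[1/2,2]$ and equals $1+O(T^{-2})$.

Put $D_j=\|\varphi_j(y)-\varphi_j(y_0)\|$. The corresponding angle is at least $D_j-CT^{-2}$, so (2) gives
$$D_{j+1}^2\le D_j^2-cD_j^3+CT^{-3}.$$
By Lemma 5, the set $V=\varphi_T(Y')-\varphi_T(y_0)$ has radius at most $C/T$. Splitting $Y'$ along the $M$ balls and using (G1) and (G2), we get
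$$\operatorname{gw}V\le2\sqrt k/T+C\sqrt{\log M}/T .$$
Apply (G3) to the last layer. Since the ReLU is $1$-Lipschitz and $k\le2m$, the lemma follows. ∎

**Step 1: The cone does not widen.** Let $F_j$ map a patch of pixels to its feature vector after $j$ blocks. We construct a unit vector $u_j$ and a number $a_j>0$, depending only on these blocks, such that every nonzero patch $\bar x$ satisfies
$$\Big|\log\frac{\|F_j(\bar x)\|}{a_j\|\bar x\|}\Big|\le\frac{jA}T,\qquad\Big\|\frac{F_j(\bar x)}{\|F_j(\bar x)\|}-u_j\Big\|\le\frac AT.\tag{3}$$

For the first block, let $Y$ be the whole sphere. Lemma 6, with depth parameter $\lceil T\Lambda\rceil$ and $M=(3\lceil T\Lambda\rceil)^k$, gives the bound $C\sqrt{\log\Lambda}/(T\Lambda)$.

For block $j>1$, condition on the earlier blocks and assume (3) for $j-1$. If the stride is $1$, the normalized input is within $A/T$ of $u_{j-1}$. If the stride is $2$, it is within $A/T$ of the arc
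$$\{(u_{j-1}\cos\phi,\ u_{j-1}\sin\phi):0\le\phi\le\pi/2\}.$$
In both cases the set $Y$ of such unit vectors is covered by $2T(3A+3)^k$ balls of radius $1/T$. Lemma 6 gives the bound $C\sqrt{\log(3A+3)}/T$, with $C$ independent of $A$.

Fix $A\ge2$ so large that these bounds are at most $A/(8T)$. Pick $y_0\in Y$ independently of block $j$, and set
$$b_j=\|B(y_0)\|,\qquad u_j=B(y_0)/b_j,\qquad a_j=a_{j-1}b_j,\qquad a_0=1.$$
If $b_j\ge1/2$, then $\|B(y)/b_j-u_j\|\le A/(4T)\le1/4$ on $Y$. Since $B$ is positively homogeneous, this proves (3) for $j$.

**Step 2: The scale.** Given the earlier blocks, $b_j^2$ is distributed as a product of independent mean-one variables, one per layer, with variances $5/n_l$. Over the whole funnel, $\sum_{l\le L}1/n_l=O(1/\Lambda)$. By Chebyshev's inequality, all $b_j$ exceed $1/2$ with probability $1-o(1)$, and $a=\prod_jb_j\to1$ in probability. The failure probabilities of Lemma 6 also sum to $o(1)$.

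**Step 3: The output.** Let $F$ and $u$ belong to the last block, and let $x^{(i)}$ be region $i$ of $x$. Then
$$f(x)=\sqrt{2/d}\,\sum_i\langle w_i,F(x^{(i)})\rangle .$$
The $w_i$ are independent standard Gaussians in dimension less than $2\Lambda^2$, so $\max_i\|w_i\|\le2\Lambda$ with probability $1-o(1)$. Put $Z_i=\langle w_i,u\rangle$, and define $\alpha_i,\beta_i$ by
$$e^{\alpha_i(x)}=\frac{\|F(x^{(i)})\|}{a\|x^{(i)}\|},\qquad Z_i+\beta_i(x)=\Big\langle w_i,\frac{F(x^{(i)})}{\|F(x^{(i)})\|}\Big\rangle.\tag{4}$$
If $x^{(i)}=0$, take $\alpha_i=\beta_i=0$. Now (3) gives (1).

**Step 4: The gradient.** Fix $x$ without zero pixels. The probability that some feature vector vanishes is at most $dL2^{-\Lambda^2}=o(1)$. Otherwise, $f$ is almost surely differentiable at $x$.

Follow the positions whose receptive field contains pixel $i$. The derivative $\dot y$ of the feature with respect to this pixel starts with norm one. In each layer it is padded with zeros and mapped to $\sqrt{2/n}\operatorname{diag}(\mathbf 1_{Wy>0})W\dot y$. If $y=0$, define the mask by independent fair coins.

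For a row $w$, the symmetry $w\mapsto-w$ shows that its mask is a fair coin independent of $\langle w,\dot y\rangle^2$. So the final value of $\|\dot y\|^2$ is a product as in Step 2, with mean $1$ and variance $o(1)$. Hence, outside the exceptional event above, the variables $\sqrt d\,\partial_if(x)$ agree with identically distributed variables that have second moment $2$ and converge in law to $\mathcal N(0,2)$.

Each of them is below $1/R$ in absolute value with probability at most $1/R+o(1)$. By Markov's inequality, this happens for more than half of the pixels with probability at most $2/R+o(1)$. Markov's inequality also gives $\mathbb P(\|\nabla f(x)\|_1>R\sqrt d)\le\sqrt2/R+o(1)$. ∎

### A.3 Proof of Theorem 4

The main step describes one layer. It lets the attacker split the available Gaussian width into two parts. One part, governed by $\lambda$, increases the norm. The other, governed by $\mu$, is passed on to the next layer.

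**Lemma 7.** *There are absolute constants $C_1,\eta_0>0$ with the following property. Let $0<\eta\le\eta_0$, $t,\mu\in(0,1]$ and $\lambda\ge0$. Let $\Phi$ be a layer with $n$ channels, where $\mu\sqrt n\ge\eta^{-2}$. Let $e$ be a unit vector and $V\subset e^\perp$ a finite set with*
$$\operatorname{rad}V\le t,\qquad\operatorname{gw}V\ge\kappa:=\sqrt n\sqrt{\lambda^2+\mu^2(1+\lambda)^2}.$$
*With probability at least $1-C_1\eta$, we have $\Phi(e)\ne0$ and, writing $e^+=\Phi(e)/\|\Phi(e)\|$, there are $\rho\ge(1-\eta)(1+\lambda)$ and a finite nonempty $V^+\subset(e^+)^\perp$ such that*
$$(\operatorname{rad}V^+)^2\le t^2-t^3/10+2\mu^2+\eta,\tag{5}$$
$$\operatorname{gw}V^+\ge\mu\sqrt n\,\big(1-C_1(t+\mu+\eta)\big),\tag{6}$$
*and every point of $\rho\|\Phi(e)\|(e^++V^+)$ is a point of $\Phi(e+V)$ multiplied by a factor in $[1-\eta,1]$.*

*Proof.* Deleting one point from a set of radius at most $1$ with at least two points lowers its Gaussian width by less than $1$. So we may assume $\kappa\le\operatorname{gw}V\le\kappa+1$.

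*Choosing one point.* Let $z=We$, and let $g\in\mathbb R^n$ be a standard Gaussian independent of $W$. Put
$$h_i=\sqrt2\,\mu\,g_i\mathbf 1_{z_i>0},\qquad u=\lambda z+(1+\lambda)h,\qquad b=u/\|u\|,$$
where $b$ is a fixed unit vector if $u=0$. The coordinates of $u$ are independent, with second moment $\kappa^2/n$ and fourth moment at most $C\kappa^4/n^2$. Therefore
$$\mathbb E(\|u\|-\kappa)^2\le\operatorname{Var}(\|u\|^2)/\kappa^2\le C\kappa^2/n\le C'(1+\lambda)^2 .$$

Let $v_*\in V$ maximize $\langle b,Wv\rangle$, and let $X$ be the maximum. The restriction $W'$ of $W$ to $e^\perp$ is independent of $(z,g)$. Given $(z,g)$, the vector $W'^{\top}b$ is therefore standard Gaussian in $e^\perp$ and independent of $(I-bb^\top)W'$.

It follows that $v_*$ is independent of $(z,g)$, and that $\mathbb E(X-\kappa)^2\le2$ by (G1). It also follows, after enlarging the probability space, that
$$Wv_*=Xb+\|v_*\|(\xi-\langle b,\xi\rangle b),$$
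where $\xi$ is standard Gaussian and independent of $(z,g,v_*)$. With $\tau=\|v_*\|/(1+\lambda)\le t$, we obtain
$$W(e+v_*)=(1+\lambda)(z+h+\tau\xi+\nu b),\qquad\nu=\frac{X-\|u\|-\|v_*\|\langle b,\xi\rangle}{1+\lambda},\qquad\mathbb E\nu^2\le C.$$
Define
$$y_0=\Phi(e),\qquad y=\frac{\Phi(e+v_*)}{1+\lambda},\qquad\tilde y=\sqrt{2/n}\,(z+h+\tau\xi)_+ .$$
Then $\|y-\tilde y\|\le\sqrt{2/n}\,|\nu|$.

*Five expectations.* Condition on $\tau$ and put $\sigma^2=\tau^2+2\mu^2$. The triples $(z_i,g_i,\xi_i)$ are independent standard Gaussians. We claim that
$$\mathbb E\|y_0\|^2=1,\qquad\mathbb E\|\tilde y-y_0\|^2\le t^2-\frac{t^3}{10}+2\mu^2,\qquad1\le\mathbb E\langle y_0,\tilde y\rangle\le1+t+2\mu,\tag{7}$$
$$\mathbb E\langle g,y_0\rangle=0,\qquad\mathbb E\langle g,\tilde y\rangle=\mu\sqrt n\Big(1-\frac{\arctan\sigma}\pi\Big).\tag{8}$$

The first identity in each line is immediate. For the second claim in (7), first take $\mu=0$. By (2), the expectation then equals
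$$\tau^2-\tfrac2\pi(\tau-\arctan\tau)\le\tau^2-\tau^3/10\le t^2-t^3/10 .$$
For $\mu>0$, the variance of the noise added to $z_i$ rises from $\tau^2$ to $\sigma^2$ on $\{z_i>0\}$ and is unchanged elsewhere. On that event,
$$\big((z_i+\sigma\xi_i)_+-z_i\big)^2=\sigma^2\xi_i^2-(\sigma^2\xi_i^2-z_i^2)_+\mathbf 1_{\xi_i<0},$$
and the subtracted term increases with $\sigma$. So the expectation rises by at most $\sigma^2-\tau^2=2\mu^2$.

The last claim in (7) follows from Jensen's inequality given $z$, and from Cauchy–Schwarz. Finally, Gaussian integration by parts gives
$$\mathbb E\langle g,\tilde y\rangle=2\mu\sqrt n\;\mathbb P(z_1>0,\ z_1+\sigma\xi_1>0),$$
which is (8).

*Fluctuations.* The three variables in (7) have conditional variance $O(1/n)$, and the two in (8) have conditional variance $O(1)$. Recall that $\sqrt n\ge\mu\sqrt n\ge\eta^{-2}$. By Chebyshev's inequality, outside an event of probability $C\eta$:

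- the variables in (7) are within $\eta^{3/2}$ of their conditional means;
- those in (8) are within $\eta^{3/2}\mu\sqrt n$ of their conditional means;
- $|\nu|\le\eta^{-1/2}$ and $\|g\|\le2\sqrt n$.

By the last item, replacing $\tilde y$ by $y$ only multiplies these errors by a constant.

Write $y=\chi\|y_0\|(e^++v^+)$ with $v^+\perp e^+$. Then $\chi=\langle y_0,y\rangle/\|y_0\|^2$, so
$$1-C\eta^{3/2}\le\chi\le1+t+2\mu+C\eta^{3/2}.$$
Moreover,
$$\|v^+\|\le\frac{\|y-y_0\|}{\chi\|y_0\|},\qquad\langle g,v^+\rangle=\frac{\langle g,y\rangle-\chi\langle g,y_0\rangle}{\chi\|y_0\|}.$$
If $\eta_0$ is small, we conclude that $\chi\in[1-\eta,5]$, that $\|v^+\|^2$ obeys the bound in (5), and that
$$\langle g,v^+\rangle\ge\kappa':=\mu\sqrt n\,\big(1-C(t+\mu+\eta)\big).$$

*From one point to a set.* Decompose $\Phi(e+v)/(1+\lambda)$ in the same way for every $v\in V$. Let $U$ be the set of the resulting $v^+$ for which $\chi\in[1-\eta,5]$ and the bound in (5) holds. This set depends only on $W$, and $\operatorname{rad}U\le2$.

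We have shown that $\max_U\langle g,v^+\rangle\ge\kappa'$ with probability $1-C\eta$ over $(W,g)$. So for all $W$ outside an event of probability $2C\eta$, this holds with probability at least $1/2$ over $g$. The maximum has variance at most $4$, whence $\operatorname{gw}U\ge\kappa'-3$.

Cut $[1-\eta,5]$ into at most $C/\eta$ intervals, each with ratio of left to right endpoint at least $1-\eta$. Split $U$ according to the interval containing $\chi$. Let $V^+$ be the piece of largest Gaussian width, and let $\rho$ be $1+\lambda$ times the left endpoint of its interval. By (G1),
$$\operatorname{gw}V^+\ge\kappa'-3-2\sqrt{2\log(C/\eta)}\ge\kappa'-\eta\mu\sqrt n .$$
This proves (6). The last assertion holds by the choice of $\rho$. ∎

We now prove Theorem 4. Since $\Delta_\infty\ge\epsilon\ge1/\Lambda$, we may assume $L\le\Lambda^3$, and it suffices to obtain the term $\min\{\Lambda,\Lambda^2/L\}$. Put
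$$\theta=c_0\min\{1,\Lambda/L\}\ge c_0\Lambda^{-2},\qquad\eta=\Lambda^{-10},$$
where $c_0$ is a small absolute constant.

**Step 1: A deterministic schedule.** Start with $t_1=\min\{\theta,\epsilon/2\}$ and $\kappa_1=t_1\sqrt{s_1}/4$. For each hidden layer $l$, define
$$\omega_l=\frac{\kappa_l}{\sqrt{n_l}},\qquad\lambda_l=\omega_l\min\Big\{\frac{\omega_l}\theta,\frac12\Big\},\qquad\mu_l=\min\Big\{\theta,\frac{\sqrt{\omega_l^2-\lambda_l^2}}{1+\lambda_l}\Big\},$$
$$t_{l+1}^2=t_l^2-t_l^3/10+2\mu_l^2+\eta,\qquad\kappa_{l+1}=\sqrt{s_{l+1}}\;\mu_l\sqrt{n_l}\;e^{-2C_1(t_l+\mu_l+\eta)}.$$
Let $G_l=\sum_{j<l}\log(1+\lambda_j)$ be the gain collected before layer $l$.

The map $t\mapsto t^2-t^3/10$ increases on $[0,1]$, and $2\mu_l^2+\eta\le3\theta^2$. By induction, $t_l\le(30\theta^2)^{1/3}$. For small $c_0$ we thus have $t_l\le1$ and $C_1(t_l+\mu_l+\eta)\le1/2$.

Dropping the index $l$, we claim that
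$$\mu\ge\tfrac13\min\{\omega,\theta\},\qquad\mu^2\le8\theta\log(1+\lambda),\qquad\log\frac\omega\mu\le\frac6\theta\log(1+\lambda).\tag{9}$$

If $\omega\le\theta/2$, then $\lambda=\omega^2/\theta\le\theta/4$ and $\mu=\omega\sqrt{1-\lambda/\theta}/(1+\lambda)$. So $\mu\ge\omega/3$, $\mu^2\le\theta\lambda$ and $\log(\omega/\mu)\le2\lambda/\theta$. Since $\lambda\le2\log(1+\lambda)$, the claim follows.

If $\omega>\theta/2$, then $\lambda=\omega/2>\theta/4$ and $\mu=\min\{\theta,\sqrt3\lambda/(1+\lambda)\}\ge\theta/3$. Also $\log(1+\lambda)\ge\theta/8$, which gives the second inequality. The third follows from Bernoulli's inequality, because $\omega/\mu\le6\lambda/\theta\le(1+\lambda)^{6/\theta}$.

**Step 2: Small gain forces large width.** Suppose $G_l\le c_0\theta\Lambda$. Summing the recursion for $t$ and using (9), we get
$$\sum_{j<l}t_j^3\le10\,(t_1^2+16\theta G_l+L\eta)\le C\theta^2\Lambda .$$
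Since $\theta L\le c_0\Lambda$, Hölder's inequality gives $\sum_{j<l}t_j\le Cc_0^{2/3}\Lambda$. We also have $\sum_{j<l}\mu_j\le c_0\Lambda$ and, by (9), $\sum_{j<l}\log(\omega_j/\mu_j)\le6c_0\Lambda$. Now
$$\log\kappa_l=\log\frac{t_1}4+\frac12\log r_l-\sum_{j<l}\Big(\log\frac{\omega_j}{\mu_j}+2C_1(t_j+\mu_j+\eta)\Big),$$
and $\log t_1\ge-O(\log\Lambda)$. Fixing $c_0$ small enough, we conclude that
$$G_l\le c_0\theta\Lambda\quad\Longrightarrow\quad\kappa_l\ge d^{-1/8}\sqrt{r_l}.\tag{10}$$

Let $l_*$ be the first layer for which one of the following holds:

- (i) $G_l>c_0\theta\Lambda$;
- (ii) $r_l\ge\sqrt d$ and $n_l<K$.

The output layer satisfies (ii), so $l_*$ exists. By admissibility, $n_l\ge K$ for $1\le l<l_*$.

**Step 3: Lemma 7 applies before $l_*$.** We show that $\mu_l\sqrt{n_l}\ge\eta^{-2}$ for $l<l_*$. Put $\bar\kappa=\Lambda^{-5}\sqrt K$. Since $s_1\ge K$, we have $\kappa_1\ge\bar\kappa$. Let $j\le l$ be the last index with $\kappa_j\ge\bar\kappa$. By (9), $\mu_j\sqrt{n_j}\ge\bar\kappa/3$.

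For $j<i\le l$ we have $\mu_i\le\omega_i\le\Lambda^{-5}$. Hence $\mu_i^2\le\eta$, and Lemma 5 gives $t_i\le C\big(1/(i-j)+\eta^{1/3}\big)$. By (9), also $\log(\omega_i/\mu_i)\le6\omega_i^2/\theta^2=O(\Lambda^{-6})$. The recursion for $\kappa$ yields
$$\mu_i\sqrt{n_i}\ge\mu_{i-1}\sqrt{n_{i-1}}\;\frac{\mu_i}{\omega_i}\;e^{-2C_1(t_{i-1}+\mu_{i-1}+\eta)} .$$
As $L\le\Lambda^3$, the logarithmic losses over $j<i\le l$ add up to at most $C\log\Lambda$. Thus $\mu_l\sqrt{n_l}\ge\Lambda^{-C}\sqrt K$, with $C$ independent of $C_0$. We fix $C_0$ so large that this exceeds $\eta^{-2}$.

**Step 4: Reachable features.** Because $x$ is periodic, all groups entering layer $l$ carry the same vector $y_l$. We prove the following by induction on $l\le l_*$, outside an event of probability $C_1(l-1)\eta=o(1)$.

> We have $y_l\ne0$. With $e_l=y_l/\|y_l\|$, there are $\rho_l\ge(1-\eta)^{l-1}e^{G_l}$ and a finite $V_l\subset e_l^\perp$, depending only on the layers before $l$, with $\operatorname{rad}V_l\le t_l$ and $\operatorname{gw}V_l\ge\kappa_l$. Every point of $\rho_l\|y_l\|(e_l+V_l)$ is the input of layer $l$ on some modified patch of $r_l$ pixels. The modification changes each pixel by at most $\epsilon/2$ and then multiplies it by a factor in $[(1-\eta)^{l-1},1]$.

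Since $L\eta=o(\epsilon)$, every such modification has $\ell_\infty$-norm at most $\epsilon$.

For $l=1$, the vector $y_1=\bar x$ is one period of $x$, so $\|\bar x\|\ge\sqrt{s_1}/2$. Take $\rho_1=1$. Let $V_1$ consist of the vectors whose successive pairs of coordinates are $\pm t_1(\bar x_{2i},-\bar x_{2i-1})/\|\bar x\|$, with arbitrary signs, and with a final zero if $s_1$ is odd. These vectors are orthogonal to $\bar x$ and have norm at most $t_1$. Moreover,
$$\operatorname{gw}V_1=\frac{t_1}{\|\bar x\|}\sqrt{\frac2\pi}\sum_i\sqrt{\bar x_{2i-1}^2+\bar x_{2i}^2}\ \ge\ \frac{t_1(\|\bar x\|^2-1)}{\sqrt\pi\,\|\bar x\|}\ \ge\ \kappa_1 .$$

For the induction step, condition on the layers before $l$ and apply Lemma 7 to $e_l,V_l$ with parameters $t_l,\mu_l,\lambda_l$. Its hypotheses hold by Step 3 and because $\lambda_l^2+\mu_l^2(1+\lambda_l)^2\le\omega_l^2$. By homogeneity, its factors in $[1-\eta,1]$ are realized by rescaling the patch. Set $\rho_{l+1}=\rho_l\rho$.

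The next layer concatenates $s=s_{l+1}$ positions with disjoint receptive fields, which can be modified separately. We may therefore take
$$V_{l+1}=s^{-1/2}\,(V^+\times\dots\times V^+).$$
This set has the same radius as $V^+$, and its Gaussian width is $\sqrt s\operatorname{gw}V^+$. The induction closes by (5), (6) and the inequality $1-u\ge e^{-2u}$ on $[0,1/2]$.

**Step 5: From features to the logit.** In case (i), any point $y'$ of the set from Step 4 at layer $l_*$ satisfies
$$\|y'\|\ge\rho_{l_*}\|y_{l_*}\|\ge e^{c_0\theta\Lambda/2}\|y_{l_*}\|,$$
because $L\eta=o(\theta\Lambda)$.

If (i) fails, then (ii) and (10) give $\kappa_{l_*}\ge d^{1/8}$. Let $W$ be the matrix of layer $l_*$ and $w$ its first row. By (G1) and $n_{l_*}<K$, with probability $1-o(1)$,
$$\max_{v\in V_{l_*}}\langle w,e_{l_*}+v\rangle\ge d^{1/8}/2,\qquad\|We_{l_*}\|\le K .$$
Since $\rho_{l_*}\ge1/2$, some modified patch makes the output of layer $l_*$ at least $d^{1/10}$ times as large in norm as the unmodified output. If $l_*$ is the output layer, we are done.

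In all remaining cases, repeat the modified patch periodically to obtain an image $x'$ with $\|x'-x\|_\infty\le\epsilon$. At the entry of layer $l_*$ or $l_*+1$, all groups carry one vector $y$ for $x$ and one vector $y'$ for $x'$, with
$$\|y'\|\ge Q\|y\|,\qquad Q=\min\{e^{c_0\theta\Lambda/2},\,d^{1/10}\}.$$
If $y=0$, then $f(x)=0$ and $\Delta_\infty(x)=\infty$. So assume $y\ne0$.

On such constant inputs, the remaining layers compute a positively homogeneous random function $\Psi$. It is independent of $(y,y')$, and its law is invariant under orthogonal transformations of its argument. A reflection exchanges the two unit vectors $y/\|y\|$ and $y'/\|y'\|$. Hence, with conditional probability at least $1/2$,
$$\big|\Psi(y'/\|y'\|)\big|\ge\big|\Psi(y/\|y\|)\big| .$$
On this event $|f(x')|\ge Q|f(x)|$, so $1+\Delta_\infty(x)\ge Q$. Finally, $\log Q\ge c\min\{\Lambda,\Lambda^2/L\}$. ∎

### A.4 Proof of Theorem 2

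The lower bound follows from Theorem 4 at $x=(1,\dots,1)$, since $\Delta_p\ge\Delta_\infty$. For the upper bound it suffices to bound $\Delta_2$ for a fully connected net. Let $T=\lfloor\min\{L/(5\Lambda),\Lambda^2\}\rfloor$ and fix $x\in\mathcal X$.

If $T<A$, then $L\le C\Lambda$, so we only need $\log(1+\Delta_2)\le C\Lambda$. Use the net without hidden layers. It has $\Delta_2(x)=\epsilon\sqrt d\,\|w\|/|\langle w,x\rangle|$, which is at most $C\sqrt d$ with probability at least $0.9$.

If $T\ge A$, use the funnel with $P=1$, $q=d$ and $J=0$. It is fully connected and has at most $L$ hidden layers. Put
$$\zeta=2A\Lambda/T\le C(\Lambda^2/L+\epsilon).$$
By (4), $Z_1+\beta_1(x)$ is the inner product of $w_1$ with an independent unit vector. So, with probability at least $0.9$, both (1) and $|Z_1+\beta_1(x)|\ge1/20$ hold.

For $\|\delta\|\le\epsilon\sqrt d$, the ratio $\|x+\delta\|/\|x\|$ is within $2\epsilon$ of $1$. Dividing (1) at $x+\delta$ by (1) at $x$ therefore gives
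$$1+\Delta_2(x)\le(1+2\epsilon)\,e^{2\zeta}\,(1+40\zeta).$$
Taking logarithms completes the proof. ∎
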